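# A short proof of the nonparametric bounds for vaccine effects in randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Participants who guess their arm in a vaccine trial may change their behavior, so that the measured vaccine efficacy (VE) mixes immunological and behavioral effects. Axelrod, Obolski and Nevo bounded these effects when belief and infection share an unmeasured cause. Their derivations use linear programming, a covariance inequality and stochastic ordering, with a separate calculation for each causal structure. We obtain all six of their main propositions by taking the expectation of one product of two factors. The proof takes about a page and quotes no outside inequality. We also show that their monotonicity assumption omits a clause, without which three of the six monotonicity-based inequalities are false. We prove those three with the clause added, and all other bounds under the original hypotheses. Finally, a single construction establishes sharpness without optimization.

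## 1 Introduction

Side effects can reveal the treatment assignment in a blinded vaccine trial, and people who think they are protected may take more risks. Stensrud et al. (2024) defined estimands that separate this behavioral effect from the immunological one, and identified them from data on participants' beliefs. Axelrod, Obolski and Nevo (2025), henceforth AON, allowed belief and infection to be confounded. Their main result is a family of bounds, stated as their Propositions 1–6. For each of three causal structures, it gives linear programming (LP)-based bounds and monotonicity-based bounds.

Both kinds of bounds have a history. Robins (1989) and Manski (1990) bounded counterfactual means by setting unobserved outcomes to their extremes. Honavar et al. (2026) give a recent account, including the matching sharpness argument. Cai et al. (2008) applied the LP method of Balke and Pearl (1997) to controlled direct effects, which have the form of the present problem with belief as the intermediate variable. Manski and Pepper (2000) studied monotone response and selection, VanderWeele (2008) studied monotone confounding, and Jiang et al. (2014) related these assumptions. Chiba (2010) and VanderWeele (2011) used monotonicity to bound controlled direct effects.

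AON solve linear programs over sixteen response types by computer, and give a direct argument for their Proposition 1 in their Appendix F. For the monotonicity-based bounds, they carry out three reweighting calculations with Bayes' rule and apply the inequality of Esary et al. (1967). The last calculation also needs two lemmas on stochastic order.

We observe that the target risk, the probability of a belief, and the joint probability of belief and infection are the moments $E(R)$, $E(H)$ and $E(RH)$ of two variables in $[0,1]$. The bounds then follow from the sign of $(R-t)(H-c)$ for three choices of the constants $t$ and $c$. These devices are classical. Two of the choices give the worst-case bounds, in the product form familiar from McCormick (1976). The third is the crossing-point proof of Chebyshev's integral inequality. For Proposition 1 alone, our argument is a compressed form of Manski's and of AON's Appendix F. The simplification lies in obtaining the whole family from one calculation.

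Section 2 recalls the framework and Section 3 presents the moment representation. Sections 4–6 state the bounds, numbered as in AON. Section 7 gives two examples that limit what can be proved. Proofs are in the Appendix.

## 2 Review of the framework

### 2.1 Notation

Let $A\in\{0,1\}$ be the randomized treatment. Let $M\in\{-1,0,1\}$ be the message about treatment, where $-1$ denotes blinding. The binary variables $S$, $B$ and $Y$ indicate an adverse event, the belief of being vaccinated, and infection. The variable $U$ is unmeasured.

The observed trial has $M=-1$. The subscript $VI$ refers to a hypothetical six-arm trial in the same population, which randomizes both $A$ and $M$. For the observed trial, write

$$p_{y.a}=\Pr(Y=y\mid A=a),\qquad p_{y.ab}=\Pr(Y=y\mid A=a,B=b),$$

$$p_{yb.a}=\Pr(Y=y,B=b\mid A=a),\qquad \pi_{b.a}=\Pr(B=b\mid A=a).$$

A final subscript $s$ adds the condition $S=s$, and $\gamma_{s.a}=\Pr(S=s\mid A=a)$.

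### 2.2 Causal estimands

Let $Y^{a,m}$ be the potential outcome under treatment $a$ and message $m$. For $m,m'\in\{0,1\}$, put

$$\mu_{am}=E(Y^{a,m}),\qquad \mu_{am}(s)=E(Y^{a,m}\mid A=a,S=s),\qquad VE_{mm'}=1-\frac{\mu_{1m}}{\mu_{0m'}},$$

where $\mu_{0m'}>0$. The immunological effects are $VE(m)=VE_{mm}$, and the total effect is $VE_T=VE_{10}$. It suffices to bound the four risks, because $0\le \ell_{am}\le\mu_{am}\le v_{am}$ implies

$$1-\frac{v_{1m}}{\ell_{0m'}}\le VE_{mm'}\le 1-\frac{\ell_{1m}}{v_{0m'}}. \tag{1}$$

A lower bound with denominator zero is read as $-\infty$.

### 2.3 Causal structures and assumptions

Each variable is a function of its parents and an independent error, and $A$, $M$ and $U$ have no parents. An unblinded message is believed, so $B=M$ when $M\in\{0,1\}$. Table 1 lists the other dependencies. As in AON's Appendix B, the unmeasured exposure level is absorbed into the equation for $Y$.

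**Table 1.** Causal structures. In Structure I we take $S$ to be constant.

| Structure | Figure in AON | Parents of $S$ | Parents of $B$ when blinded | Parents of $Y$ |
|---|---|---|---|---|
| I | 2 | none | $A,U$ | $A,B,U$ |
| II | 3a | $A$ | $S,U$ | $A,B,U$ |
| III | 3b | $A$ | $S,U$ | $A,S,B,U$ |
| III | 3c | $A,U$ | $S,U$ | $A,B,U$ |
| III | 3d | $A,U$ | $S,U$ | $A,S,B,U$ |

In every row,

$$(S,U)\perp_{VI} M\mid A,\qquad Y\perp_{VI} M\mid A,S,B,U. \tag{2}$$

Define the latent risk and the latent belief probability by

$$r_m(a,s,u)=\Pr\nolimits_{VI}(Y=1\mid A=a,S=s,B=m,U=u),$$

$$h_m(a,s,u)=\Pr(B=m\mid A=a,S=s,U=u).$$

By (2), $r_m$ equals the corresponding risk in the observed trial wherever the latter is defined. Only the monotonicity-based bounds need the next three assumptions.

**Assumption 1** (Positivity). $\gamma_{s.a}>0$ and $\pi_{b.as}>0$ for all values of $a$, $b$ and $s$.

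**Assumption 2** ($M$ monotonicity). $\mu_{a0}\le E(Y^{a,-1})\le\mu_{a1}$ for both $a$.

**Assumption 3($m$)** ($U$ monotonicity at belief $m$). For every $a$ and $s$, the functions $r_m(a,s,\cdot)$ and $h_1(a,s,\cdot)$ of the real variable $u$ are monotone in the same direction. Under Structure III, $\pi_{1.as}$ and $\mu_{am}(s)$ are also nondecreasing in $s$.

The *reversed assumptions* are Assumptions 1–3 for the outcome $1-Y$.

AON's Assumptions 7.1, 9.1 and 10 supply Assumption 3(1), but place no monotonicity condition on $r_0$. Their proofs treat $m=0$ by analogy with $m=1$, which requires Assumption 3(0). Section 7.1 shows that this clause cannot be dropped.

## 3 A moment representation for the bounds

Let $R_m=r_m(A,S,U)$ and $H_m=h_m(A,S,U)$. Let $C$ be an event $\{A=a\}$ or $\{A=a,S=s\}$ of positive probability. Appendix A shows that

$$\begin{aligned}
E(R_m\mid C)&=E(Y^{a,m}\mid C),\\
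E(H_m\mid C)&=\Pr(B=m\mid C),\\
E(R_mH_m\mid C)&=\Pr(Y=1,B=m\mid C).
\end{aligned}\tag{3}$$

The first moment is the target and the other two are observed. The following lemma compares them.

**Lemma 1.** Let $R$ and $H$ take values in $[0,1]$, with $\mu=E(R)$, $\pi=E(H)$ and $q=E(RH)$.

(i) $q\le\mu\le 1-(\pi-q)$.

(ii) Suppose $R=r(X)$ and $H=h(X)$ for a real random variable $X$ and monotone functions $r,h$ with values in $[0,1]$. Then $q\ge\pi\mu$ if their directions agree, and $q\le\pi\mu$ if they are opposite.

## 4 Bounds for vaccine effects under Structure I

### 4.1 LP-based bounds

We keep AON's name for these bounds, although no linear program is solved.

**Proposition 1.** Under Structure I, for all $a,m,m'\in\{0,1\}$,

$$p_{1m.a}\le\mu_{am}\le1-p_{0m.a}, \tag{4}$$

and hence

$$1-\frac{1-p_{0m.1}}{p_{1m'.0}}\le VE_{mm'}\le1-\frac{p_{1m.1}}{1-p_{0m'.0}}.$$

### 4.2 Monotonicity-based bounds

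**Proposition 2.** Suppose Structure I and Assumptions 1–2 hold. Then Assumptions 3(1) and 3(0) imply, respectively,

$$p_{1.a}\le\mu_{a1}\le p_{1.a1}\qquad\text{and}\qquad p_{1.a0}\le\mu_{a0}\le p_{1.a}. \tag{5}$$

Together they give

$$\begin{aligned}
1-\frac{p_{1.1}}{p_{1.00}}&\le VE(0)\le1-\frac{p_{1.10}}{p_{1.0}},\\
1-\frac{p_{1.11}}{p_{1.0}}&\le VE(1)\le1-\frac{p_{1.1}}{p_{1.01}},\\
1-\frac{p_{1.11}}{p_{1.00}}&\le VE_T\le1-\frac{p_{1.1}}{p_{1.0}}.
\end{aligned}\tag{6}$$

The two bounds on $VE(1)$ and the upper bound on $VE_T$ do not need Assumption 3(0). Under the reversed assumptions, every inequality in (5) and (6) is reversed.

## 5 Bounds for vaccine effects under Structure II

Here $\mu_{am}(s)=\mu_{am}$, so each stratum of $S$ bounds the same risk, and the intervals can be intersected.

### 5.1 LP-based bounds

**Proposition 3.** Under Structure II, with $s$ and $s'$ ranging over strata of positive probability,

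$$\max_s p_{1m.as}\le\mu_{am}\le\min_s(1-p_{0m.as}),$$

and hence

$$\max_{s,s'}\left\{1-\frac{1-p_{0m.1s}}{p_{1m'.0s'}}\right\}\le VE_{mm'}\le\min_{s,s'}\left\{1-\frac{p_{1m.1s}}{1-p_{0m'.0s'}}\right\}.$$

### 5.2 Monotonicity-based bounds

**Proposition 4.** Proposition 2 holds under Structure II with $p_{1.a1}$ replaced by $\min_s p_{1.a1s}$ and $p_{1.a0}$ replaced by $\max_s p_{1.a0s}$. In the reversed case, the minimum and maximum are exchanged.

## 6 Bounds for vaccine effects under Structure III

Now $\mu_{am}(s)$ may vary with $s$, so the strata must be averaged.

### 6.1 LP-based bounds

**Proposition 5.** Proposition 1 holds under Structure III.

### 6.2 Monotonicity-based bounds

**Proposition 6.** Proposition 2 holds under Structure III.

AON's statement does not specify the direction of $M$ monotonicity. We pair the directions as in their Proposition 2.

### 6.3 Sharpness

A linear program also certifies that its bounds are attained. The next result recovers this for Propositions 1 and 5, with models that respect every missing arrow, and extends it to Proposition 2.

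**Proposition 7.** Fix an observed distribution generated by a model from a row of Table 1 in Structure I or III.

(a) Any four risks satisfying (4) are attained together by a model from that row with the same observed distribution.

(b) Under Structure I and Assumption 1, any four risks satisfying (5) are so attained by a model obeying Assumptions 2, 3(1) and 3(0). If Assumption 3(0) is dropped, the same holds with the interval for $\mu_{a0}$ widened to $[p_{10.a},p_{1.a}]$.

By (4), the widened interval is valid. Thus, under the printed hypotheses of AON's Proposition 2, the sharp bounds are (6) with $p_{10.a}$ in place of $p_{1.a0}$.

## 7 Numerical examples

### 7.1 Monotonicity is needed at both beliefs

Under Structure I, let $U$ be a fair coin on $\{0,1\}$. In both arms, let $h_1=1/4$ at $u=0$ and $h_1=3/4$ at $u=1$. In one arm $a$, let $r_1\equiv0.4$, and let $r_0=0.3$ at $u=0$ and $r_0=0.1$ at $u=1$. Then

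$$\mu_{a0}=0.2,\qquad p_{1.a0}=0.25,\qquad p_{1.a}=0.325,\qquad \mu_{a1}=p_{1.a1}=0.4.$$

In the other arm, let $r_0\equiv r_1\equiv k$. All printed hypotheses of AON's Proposition 2 hold.

- For $a=0$ and $k=0.1$, we have $VE(0)=VE_T=0.5$, but both lower bounds in (6) equal $0.6$.
- For $a=1$ and $k=0.5$, we have $VE(0)=0.6$, but its upper bound in (6) equals $0.5$.

So each of the three inequalities for which we use Assumption 3(0) can fail without it. Adding an independent fair coin $S$ gives the same counterexamples to the printed Propositions 4 and 6.

### 7.2 Proposition 3 need not be sharp

Under Structure II, $S$ is an instrument for $B$ within each arm. Intersecting worst-case bounds over an instrument is known to lose information (Balke and Pearl, 1997), and it does so here.

Let $S$ and $U$ be independent fair coins, and let $B=|U-S|$ under blinding. Let $Y=U(1-B)$ in the vaccine arm, and let $Y$ be an independent fair coin in the placebo arm. Proposition 3 gives $-1\le VE(1)\le1$.

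The data satisfy $p_{11.1s}=p_{10.10}=p_{00.11}=0$ for both $s$. Take any Structure II model with these data and suppress the argument $a=1$. By (3), for almost every $u$ and both $s$,

$$r_1(u)h_1(s,u)=r_0(u)h_0(0,u)=\{1-r_0(u)\}h_0(1,u)=0.$$

If $r_1(u)>0$, then $h_0(s,u)=1$ for both $s$, so $r_0(u)$ would equal both $0$ and $1$. Hence $\mu_{11}=0$, and $VE(1)=1$ in every compatible model.

## 8 Discussion

The causal structure matters only in how the strata of $S$ are combined. Structure I has one stratum, Structure II allows intersection, and Structure III requires averaging. Within a stratum, the LP-based and monotonicity-based bounds differ only in the point about which a product is expanded.

In applications, monotonicity in $U$ has to be argued for participants who believe they received placebo, as well as for those who believe they were vaccinated. If it is credible only for the latter, the wider bounds of Section 6.3 should be used.

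## Appendix A. Proof of Propositions 1–6: bounds under all three structures

**Proof of (3).** By (2), the law of $(S,U)$ given $A$ is the same under every message. So is the risk given $(A,S,B,U)$, which equals $r_B(A,S,U)$. Under message $m$, everyone has $B=m$. Since $A$ and $M$ are randomized and $M$ does not affect $S$,

$$E(Y^{a,m}\mid C)=E_{VI}(Y\mid C,M=m)=E(R_m\mid C).$$

Under blinding, the events $\{B=m\}$ and $\{Y=1,B=m\}$ have probabilities $H_m$ and $R_mH_m$ given $(A,S,U)$. Averaging given $C$ yields the other two identities. ∎

**Proof of Lemma 1.** For any constants $t$ and $c$,

$$E\{(R-t)(H-c)\}=q-c\mu-t(\pi-c). \tag{7}$$

Take $c=1$. The product is nonpositive for $t=0$ and nonnegative for $t=1$, which gives (i).

For (ii), suppose the directions agree, so that $h(x')<h(x)$ implies $r(x')\le r(x)$. Take $c=\pi$ and $t=\sup\{r(x):h(x)<\pi\}$, with $\sup\emptyset=0$. Then $r\le t$ wherever $h<\pi$, and $r\ge t$ wherever $h>\pi$. The product is therefore nonnegative, and (7) reads $q-\pi\mu\ge0$. For opposite directions, replace $R$ by $1-R$. ∎

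We apply the lemma to $(R_m,H_m)$ given $C$, using the moments (3). Note that $\mu_{am}(s)=\mu_{am}$ under Structures I and II. In the first, $S$ is constant. In the second, $r_m$ does not depend on $s$ and $U$ is independent of $(A,S)$.

**Propositions 1, 3 and 5.** Part (i) gives

$$\Pr(Y=1,B=m\mid C)\le E(Y^{a,m}\mid C)\le1-\Pr(Y=0,B=m\mid C).$$

Take $C=\{A=a\}$ for Propositions 1 and 5, and $C=\{A=a,S=s\}$ for Proposition 3. Then apply (1). ∎

**Propositions 2, 4 and 6.** Since $E(Y^{a,-1})=p_{1.a}$, the endpoints $p_{1.a}$ in (5) restate Assumption 2. For the other endpoints, apply part (ii) with $C=\{A=a,S=s\}$ and $X=U$. Under Assumption 3(1),

$$p_{11.as}\ge\pi_{1.as}\,\mu_{a1}(s). \tag{8}$$

Under Structures I and II, division by $\pi_{1.as}$ gives $\mu_{a1}\le p_{1.a1s}$ for every $s$. Under Structure III, average (8) and apply part (ii) again, now with $X=S$ given $A=a$:

$$p_{11.a}\ge\sum_s\gamma_{s.a}\,\pi_{1.as}\,\mu_{a1}(s)\ge\pi_{1.a}\,\mu_{a1}. \tag{9}$$

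Hence $\mu_{a1}\le p_{1.a1}$.

For $m=0$, the functions $h_0=1-h_1$ and $\pi_{0.as}=1-\pi_{1.as}$ run in the opposite direction. Under Assumption 3(0), part (ii) therefore gives (8) and (9) for belief and message $0$, with the inequalities reversed. These are the required lower bounds on $\mu_{a0}$.

The risk bounds under the reversed assumptions follow by applying the above to $1-Y$. In all cases, (1) converts the risk bounds into VE bounds. The endpoint supplied by Assumption 3(0) enters only the two bounds on $VE(0)$ and the bound on $VE_T$ displayed on the left in (6). ∎

**Remark.** Two variants in AON need no new argument.

- For the LP-based bounds, AON note that isolation of $M$ is needed only in expectation, which gives $E(Y^{a,m}\mid C,B=m)=E(Y\mid C,B=m)$. Under this condition the pair $(Y^{a,m},\mathbb I\{B=m\})$ has the moments (3), and part (i) applies to it.
- Their covariance lemma allows a vector with independent coordinates. If $U$ is such a vector given $C$, apply part (ii) to one coordinate at a time, as is standard. Integrating out a coordinate preserves both means and the monotonicity in the others.

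## Appendix B. Proof of Proposition 7: sharpness

**(a)** Start from a model in the given row that generates the data. Enlarge $U$ to include the error of $B$ and, for Figure 3c, the error of $S$. This adds no arrow. The belief $B^*$ that a participant would hold under blinding is now a function of $(A,U)$ for Figures 2 and 3c, and of $(S,U)$ for Figures 3b and 3d. In each case it is a function of parents of $Y$.

We may therefore modify the equation for $Y$ without leaving the row. Keep it when $B=B^*$. Otherwise, let $Y$ be a fresh Bernoulli variable with mean $\theta_{AB}$, where the four numbers $\theta_{am}\in[0,1]$ are arbitrary. Under blinding $B=B^*$, so the observed distribution is unchanged. Under message $m$,

$$\mu_{am}=p_{1m.a}+(1-\pi_{m.a})\,\theta_{am}.$$

As the $\theta_{am}$ vary separately, the four risks fill the intervals (4).

**(b)** Let $U$ be uniform on $[0,1]$, let $B^*=\mathbb I\{U>\pi_{0.A}\}$, and let $Y$ be Bernoulli with mean $p_{1.AB}$. This model generates the data, has $h_1$ nondecreasing, and needs no enlargement of $U$. Since $p_{ym.a}\le\min(p_{y.a},p_{y.am})$, the intervals in (b) lie within (4). The modification in (a) thus attains any prescribed risks in them, and the endpoints $p_{1.a}$ ensure Assumption 2.

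In the modified model, $r_m$ equals $p_{1.am}$ where $B^*=m$ and $\theta_{am}$ elsewhere. The risk $\mu_{am}$ averages these two values with positive weights. So $\mu_{a1}\le p_{1.a1}$ forces $\theta_{a1}\le p_{1.a1}$, which makes $r_1$ nondecreasing in $u$. Likewise, $\mu_{a0}\ge p_{1.a0}$, when it is imposed, forces $\theta_{a0}\ge p_{1.a0}$, which makes $r_0$ nondecreasing. ∎
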